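\documentclass[smallextended,envcountsect]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\gap}{\operatorname{gap}}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Randomized Finite Differences Accelerate Mirror Descent for Every Separable Mirror Map}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We minimize, from exact function values, a convex function of $d$ variables that is $L$-smooth relative to a known mirror map. Let $N=LD/\varepsilon$, where $D$ bounds the initial Bregman distance and $\varepsilon$ is the accuracy. Mirror descent with coordinate differences uses $O(dN)$ values, and in general its number of gradient steps cannot be reduced. We give a randomized method that uses $\widetilde O(dN^{2/3}+N)$ values. It applies to every separable mirror map that is continuously differentiable on a box containing the feasible set, provided that the objective is relatively smooth and can be evaluated on that box. No triangle scaling, strong convexity or Hessian bound is assumed, and the size of the mirror map on the box enters only through logarithms. Under relative strong convexity with condition number $\kappa$, the count becomes $\widetilde O(d\kappa^{2/3}+\kappa)$. The method keeps the $O(N)$ mirror steps but drives them by a vector field that differs from a stored gradient in few coordinates on average. Its analysis rests on a weighted $\ell_1$ bound for gradient differences that holds for all separable mirror maps. We do not know whether the exponent $2/3$ is optimal.
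\end{abstract}

\section{Introduction}

\subsection{Problem setting and contributions}

Relative smoothness replaces a Lipschitz bound on the gradient by a comparison with a mirror map $\Phi$. If $f$ and $L\Phi-f$ are convex, mirror descent finds an $\varepsilon$-minimizer in $O(N)$ steps, where $N=LD/\varepsilon$ and $D$ bounds the initial Bregman distance \cite{BBT,LFN}. This rate cannot be accelerated for general $\Phi$ \cite{DTAB}. Even for the Shannon entropy on the simplex, deterministic first-order methods need $\Omega(L/\varepsilon)$ gradients when the dimension is large \cite{AO}.

Hayashi \cite{Hayashi} studied mirror descent driven by a general vector field and built such a field from coordinate central differences. Each step then costs $2d+1$ function values, and the guarantee for this field requires two-sided Euclidean bounds on the Hessian of $f$. That paper ends by asking about other direction sets and about weaker, non-Euclidean smoothness assumptions.

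Counting function values changes the question of acceleration. The lower bounds above restrict the number of gradients. They say nothing about how many values a step must consume once the gradient is replaced by another field. We show that, for every separable mirror map, the $O(N)$ steps can be carried out with
\[
\widetilde O\bigl(dN^{2/3}+N\bigr)
\]
values in total, where $\widetilde O$ hides logarithmic factors. For $N\le d^3$, this is the price of $\widetilde O(N^{2/3})$ full gradients. The one-dimensional components of $\Phi$ may be arbitrary convex $C^1$ functions. Their curvature may vanish, blow up, or oscillate at any number of interior points.

The paper makes three contributions.
\begin{enumerate}
\item We prove a weighted $\ell_1$ bound for the difference of two gradients of $f$ (Theorem~\ref{thm:box}). It takes the place of Euclidean co-coercivity and involves no local norm.
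\item We construct a mirror method whose field is a stored gradient plus a randomly rounded correction. Its expected last-iterate error has the order of the mirror-descent bound (Theorem~\ref{thm:conv}). Nevertheless, each coordinate of the correction is nonzero in only $\widetilde O(N^{2/3})$ steps in expectation (Theorem~\ref{thm:sparse}).
\item We compute the correction from function values at a cost nearly proportional to the size of its support (Theorem~\ref{thm:search}). This gives the bound above (Theorem~\ref{thm:main}), and its analogue under relative strong convexity (Corollary~\ref{cor:strong}).
\end{enumerate}

\subsection{Relation to existing work}

Accelerated random-direction methods are known under a Lipschitz bound on the gradient \cite{NS,GDG}. For the Euclidean mirror map, every randomized method needs $\Omega(d\min\{d,\sqrt N\})$ exact values \cite{Dorn}. Localization methods use $\widetilde O(d^2)$ values for any convex function \cite{Protasov}, so our bound is of interest when $d$ is larger than $N^{2/3}$.

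Under relative smoothness, randomized Bregman coordinate descent needs $O(d/\varepsilon)$ partial derivatives \cite{Gao}. Faster Bregman methods rely on a triangle scaling inequality
\[
D_\Phi\bigl((1-\theta)x+\theta z\,\big\|\,(1-\theta)x+\theta z'\bigr)\le C\theta^\gamma D_\Phi(z\|z'),
\]
or on related gains and distortion factors \cite{HRX,Gao,YTT,Scieur}. Bregman variance reduction also needs extra regularity of $\Phi$ \cite{DEH}. Triangle scaling already fails for $\Phi(t)=|t|^{3/2}$, for every $C$ and $\gamma$: take $x=-1$, $z'=1$, $\theta=1/2$ and let $z\to1$. To our knowledge, no bound polynomially better than $dN$ was known in high dimension for arbitrary separable mirror maps.

Several parts of our method come from earlier work. Stored gradients and geometric epoch lengths are from variance reduction \cite{JZ,LJ}. Comparing with a point between the anchor and the minimizer is the device of its accelerated versions \cite{Katyusha}. Unbiased rounding of gradients and of gradient differences appears in \cite{QSGD,DIANA}, reflected gradients in \cite{MT}, and adaptive coordinate weights in \cite{DHS}. The two-sided entropy that we use as a penalty appears in \cite{SSA}; see also \cite{GHS}. Our search procedure combines random sign sums \cite{AMS}, dyadic search \cite{CM} and precision sampling \cite{AKO}. Sparse recovery from function values is used in \cite{ZORO} under the assumption that the gradients are compressible. We assume nothing of this kind. The new ingredients are Theorem~\ref{thm:box} and the coupling of the rounding with the penalty, which creates the sparsity.

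\subsection{Organization}

Section~\ref{S2} states the main result, Section~\ref{S3} the bound for gradient differences, and Section~\ref{S4} the method and its properties. The proofs are in Sections~\ref{S5}--\ref{S8}, except that the search procedure is treated in the appendix. Section~\ref{S9} explains the exponent and lists what remains open.

\section{Function-Value Complexity for Separable Mirror Maps}\label{S2}

For a differentiable function $\psi$, write
\[
D_\psi(x\|y):=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle .
\]
Let $\cB\subset\mathbb{R}^d$ be a compact axis-parallel box with nonempty interior, and let $\cK\subseteq\cB$ be nonempty, closed and convex. We assume that
\begin{equation}\label{eq:sep}
\Phi(x)=\sum_{i=1}^d\phi_i(x_i)\quad\text{is convex and continuously differentiable on }\cB,
\end{equation}
and that $f$ is continuously differentiable on $\cB$ with
\begin{equation}\label{eq:RS}
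0\le D_f(x\|y)\le L\,D_\Phi(x\|y)\qquad\text{for all }x,y\in\cB .
\end{equation}
Let $x_*$ minimize $f$ over $\cK$, and put $\gap(x):=f(x)-f(x_*)$.

A method knows $\cB$, $\cK$, $\Phi$, $L$, a point $x_1\in\cK$, and a positive number $D\ge D_\Phi(x_*\|x_1)$. It may ask for the exact value of $f$ at any point of $\cB$. We set
\[
G:=\max\Bigl\{D,\ \max_{x,y\in\cB}D_\Phi(x\|y)\Bigr\}.
\]
From now on, $C$ denotes absolute constants.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:sep} and \eqref{eq:RS}. Let $0<\varepsilon\le LD$ and $N:=LD/\varepsilon$. There is a randomized method that uses at most
\[
C\bigl(dN^{2/3}+N\bigr)\log^5\frac{2dNG}{D}
\]
values of $f$ and, with probability at least $2/3$, returns $\widehat x\in\cK$ with $\gap(\widehat x)\le\varepsilon$.
\end{theorem}

The success probability can be amplified by repeating the run and keeping the best output.

\begin{corollary}\label{cor:strong}
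Assume in addition that $D_f\ge\mu D_\Phi$ on $\cB\times\cB$, where $0<\mu\le L$, and let $\kappa:=L/\mu$. Then the same guarantee is achieved with at most
\[
C\bigl(d\kappa^{2/3}+\kappa\bigr)\log^6\frac{2d\kappa NG}{D}
\]
values of $f$.
\end{corollary}

\begin{remark}[Legendre mirror maps]
Let $\Phi$ be a separable Legendre function, let \eqref{eq:RS} hold on the interior of its domain, and let $x_1$ be an interior point. Consider the compact sets
\[
\{x\in\cK:D_\Phi(x\|x_1)\le D\}\ \subseteq\ \prod_i\{t:D_{\phi_i}(t\|x_{1,i})\le D\},
\]
and contract both toward $x_1$ by a factor $1-\sigma$. The contracted box lies in the interior of the domain, so Theorem~\ref{thm:main} applies. The optimal value increases by at most $\sigma\gap(x_1)$. For the Shannon and Burg entropies started at the uniform distribution, $G$ is then polynomial in $d$, $D$ and $1/\sigma$.
\end{remark}

\begin{remark}[Functions on the simplex]
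Let $\Phi(x)=\sum_ix_i\log x_i$ and let $f$ be given only on the simplex. Put $|x|=\sum_ix_i$ and $\bar f(x)=|x|f(x/|x|)$. Both $\bar f$ and
\[
L\Phi(x)-\bar f(x)=|x|\,(L\Phi-f)(x/|x|)+L|x|\log|x|
\]
are convex on the positive orthant. One value of $\bar f$ costs one value of $f$. Theorem~\ref{thm:main} therefore covers the class on which \cite{AO} rules out first-order acceleration.
\end{remark}

Coordinatewise affine maps preserve all assumptions. In the rest of the paper we take $\cB=[0,1]^d$.

\section{A Weighted Bound for Gradient Differences}\label{S3}

In Euclidean geometry, a small value of $D_f(x\|y)$ forces the gradients at $x$ and $y$ to be close. For a general mirror map there is no fixed norm in which this holds. The next result provides a substitute. If two tangent planes of $f$ are both accurate along a segment, then their slopes are close in the $\ell_1$ norm weighted by the coordinates of that segment.

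\begin{theorem}\label{thm:box}
Assume \eqref{eq:sep} and \eqref{eq:RS}. For $x,y\in\cB$, put $H(p):=D_f(p\|x)+D_f(p\|y)$. Then, for all $a,b\in\cB$ and every integer $n\ge1$,
\[
\sum_{i=1}^d|\partial_if(y)-\partial_if(x)|\,|b_i-a_i|
\le 2n\max\{H(a),H(b)\}+\frac{2L}{n}\,D_\Phi(b\|a).
\]
\end{theorem}

We will use two segments. The one from the current point to the anchor controls the rounding noise. The one from the anchor to $x_*$ controls the cost of making the rounding coarser.

\section{Mirror Descent with a Rounded Vector Field}\label{S4}

\subsection{Finite differences}

Let $o$ be the center of $\cB$. For $y\in\cB$, $\|s\|_\infty\le1/2$ and $t\in(0,1]$, the points $y_\pm:=y+t(o\pm s-y)$ lie in $\cB$. By \eqref{eq:RS},
\begin{equation}\label{eq:FD}
\left|\frac{f(y_+)-f(y_-)}{2t}-\langle\nabla f(y),s\rangle\right|
\le\frac{L}{2t}\max_\pm D_\Phi(y_\pm\|y).
\end{equation}
The right-hand side is known to the method and tends to zero with $t$. Two values of $f$ thus give any directional derivative to any prescribed accuracy.

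\subsection{The update}

The method has one integer parameter $n\ge2$. Put $h:=2L\Phi$ and
\begin{gather*}
m:=n^2,\qquad K:=n^4,\qquad \ell:=\log\frac{16dn^{10}G}{D},\qquad c:=32n,\qquad T:=768\,\ell n^4,\\
\zeta:=\frac{LD}{4n^{10}},\qquad \rho:=\frac{\zeta}{2LG},\qquad \underline\delta:=\frac{\zeta}{9cd\ell}.
\end{gather*}
Then $\rho\le1$, $\ell\ge1$ and $e^\ell=2d/\rho$. The penalty is the two-sided entropy
\[
\chi(t):=(|t|+\rho)\log(1+|t|/\rho)-|t| .
\]
Let $g(x)$ be a deterministic finite-difference gradient with $\|g(x)-\nabla f(x)\|_1\le\zeta$. By \eqref{eq:FD}, it costs $2d$ values.

There are $K$ epochs. Their lengths $J_1,\dots,J_K$ are independent and geometric on $\{1,2,\dots\}$ with mean $m$.

\medskip\noindent
\textbf{Epoch $1$.} Starting from $y=x_1$, perform $J_1$ ordinary steps
\[
y\leftarrow\argmin_{p\in\cK}\{\langle g(y),p\rangle+D_h(p\|y)\},
\]
breaking ties by the smallest Euclidean norm. Set $x_2:=y$, $r:=0$, and $\delta_i:=\underline\delta$ for all $i$.

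\medskip\noindent
\textbf{Epoch $k=2,\dots,K$.} Set $x:=x_k$ (the \emph{anchor}) and $y:=x$, and compute $g(x)$. Repeat the following update of $(y,r,\delta)$ a total of $J_k$ times.
\begin{description}
\item[(1)] Draw independent uniform $U_i\in(0,1)$ and put
\begin{equation}\label{eq:q}
u:=\nabla f(y)-g(x),\qquad q_i:=\delta_i\lfloor u_i/\delta_i+U_i\rfloor,\qquad \Omega:=g(x)+2q .
\end{equation}
\item[(2)] Coarsen the resolutions: $\delta_i^+:=\delta_i+|q_i|/T$.
\item[(3)] Take the mirror step
\[
y^+:=\argmin_{p\in\cK}\Bigl\{\langle\Omega,p\rangle+D_h(p\|y)+c\sum_i\delta_i^+D_\chi(p_i-x_i\|r_i)\Bigr\},
\]
and put $r^+:=y^+-x$.
\end{description}
At the end of the epoch, set $x_{k+1}:=y$, keep $r$, and refine the resolutions by
\begin{equation}\label{eq:decay}
\delta_i\leftarrow\frac{k}{k+10\ell}\,\delta_i+\underline\delta .
\end{equation}

The vector $r$ is carried into the next epoch, where it acts as a momentum. At every step we therefore have either $y=x$ or $r=y-x$. When $\cK=\cB$, step (3) splits into $d$ scalar problems.

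The number $q_i$ is one of the two multiples of $\delta_i$ adjacent to $u_i$, and its sign is never opposite to that of $u_i$. Conditionally on the past, this gives
\begin{equation}\label{eq:moments}
\E q_i=u_i,\qquad \E|q_i|=|u_i|,\qquad |q_i-u_i|\le\delta_i,\qquad \E(q_i-u_i)^2\le\delta_i|u_i| .
\end{equation}

\subsection{Convergence and cost}

The next three theorems assume \eqref{eq:sep} and \eqref{eq:RS}. The point $x_1$ may be random, as long as $\E D_\Phi(x_*\|x_1)\le D$. The expected number of steps is $mK=n^6$, so the first bound below has the order of mirror descent.

\begin{theorem}\label{thm:conv}
We have
\[
\E\gap(x_{K+1})\le\frac{6LD}{n^6},\qquad
\frac1{K-1}\sum_{k=3}^{K+1}\E D_f(x_*\|x_k)\le\frac{103LD}{n^6}.
\]
\end{theorem}

Let $\|q\|_0$ be the number of nonzero coordinates of $q$.

\begin{theorem}\label{thm:sparse}
The sum of $\|q\|_0$ over all steps has expectation at most $Cdn^4\ell^3$.
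\end{theorem}

The method needs only $q$, and $q$ can be found without computing $\nabla f(y)$.

\begin{theorem}\label{thm:search}
Let $0<\pi<1$, and condition on the past before a step. There is a randomized procedure that, outside an event of probability at most $\pi$, returns the vector $q$ of \eqref{eq:q} using at most $Z$ values of $f$. Here $Z$ is a function of $(u,\delta,U)$ that satisfies
\[
\E Z\le C\log(2d)\log(2d/\pi)\,(1+\E\|q\|_0).
\]
\end{theorem}

\section{Proof of Theorem \ref{thm:box}}\label{S5}

Write $\Delta_s\psi(p):=\psi(p+s)+\psi(p-s)-2\psi(p)$, and let $v:=\nabla f(y)-\nabla f(x)$. The function
\begin{equation}\label{eq:affine}
A(p):=D_f(p\|x)-D_f(p\|y)
\end{equation}
is affine with gradient $v$, and $|A|\le H$. Moreover, $H-2f$ is affine. Whenever $p\pm s\in\cB$, it follows that
\begin{equation}\label{eq:second}
\langle v,s\rangle\le\frac{H(p+s)+H(p-s)}2=H(p)+\Delta_sf(p)\le H(p)+L\Delta_s\Phi(p).
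\end{equation}

Let $e:=(b-a)/(2n)$ and $p_j:=a+je$ for $0\le j\le2n$. Choose $s_i=\pm|e_i|$ with $v_is_i=|v_i||e_i|$. For $1\le j\le n$, the $i$th coordinates of $p_j+s$ and $p_j-s$ are those of $p_{j+1}$ and $p_{j-1}$, in some order. Hence $p_j\pm s\in\cB$, and separability gives
\begin{equation}\label{eq:flip}
\Delta_s\Phi(p_j)=\Delta_e\Phi(p_j).
\end{equation}

The sequence $\varphi_j:=D_\Phi(p_j\|a)$ is nonnegative and convex, with $\varphi_0=0$. Therefore
\[
\sum_{j=1}^n\Delta_e\Phi(p_j)=(\varphi_{n+1}-\varphi_n)-\varphi_1\le\frac{\varphi_{2n}-\varphi_n}{n}\le\frac{D_\Phi(b\|a)}n .
\]
Since $H$ is convex, $H(p_j)\le\max\{H(a),H(b)\}$. Averaging \eqref{eq:second} over $p=p_1,\dots,p_n$ yields
\[
\frac1{2n}\sum_i|v_i||b_i-a_i|\le\max\{H(a),H(b)\}+\frac{L\,D_\Phi(b\|a)}{n^2},
\]
which is the assertion. \qed

\medskip
We record one more consequence of \eqref{eq:affine}. On the unit cube, $A$ takes values in $[-LG,LG]$, and its oscillation equals $\|v\|_1$. Thus
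\begin{equation}\label{eq:crude}
\|\nabla f(y)-\nabla f(x)\|_1\le2LG=\zeta/\rho\qquad\text{for all }x,y\in\cB .
\end{equation}

\section{Proof of Theorem \ref{thm:conv}}\label{S6}

\subsection{Two lemmas}

Define $\Lambda(a,r):=D_\chi(a\|r)+|a|+\rho$.

\begin{lemma}\label{lem:chi}
Let $a,r\in[-1,1]$.
\begin{description}
\item[(i)] $\frac13(|a|+|r|)\le\Lambda(a,r)\le3\ell(|a|+|r|+\rho)\le9\ell$.
\item[(ii)] If $k\ge1$ and $a'=(ka-r)/(k+1)$, then $(k+1)\Lambda(a',r)\le(k+10\ell)\Lambda(a,r)$.
\item[(iii)] If $\lambda>0$ and $|\xi|\le\lambda$, then $\xi(r-t)-\lambda D_\chi(t\|r)\le(|r|+\rho)\xi^2/\lambda$ for all $t\in\mathbb{R}$.
\end{description}
\end{lemma}

\begin{proof}
We have $\chi'(t)=\operatorname{sign}(t)\log(1+|t|/\rho)$, so $|\chi'|\le\ell$ on $[-1,1]$.

(i) The upper bound follows from $D_\chi(a\|r)\le2\ell|a-r|$. For the lower bound, put $A=|a|+\rho$ and $R=|r|+\rho$. Since $\chi$ is even,
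\[
D_\chi(a\|r)\ge D_\chi\bigl(|a|\,\big\|\,|r|\bigr)=A\log(A/R)-A+R .
\]
Hence $\Lambda(a,r)\ge R-A\log(R/A)\ge(1-1/e)R\ge|r|/2$. Also $\Lambda(a,r)\ge|a|$.

(ii) The function $\Lambda(\cdot,r)$ is $3\ell$-Lipschitz on $[-1,1]$. Moreover, $(k+1)|a'-a|=|a+r|\le3\Lambda(a,r)$ by (i). Thus $(k+1)\Lambda(a',r)\le(k+1+9\ell)\Lambda(a,r)$.

(iii) Put $\theta=\chi'(r)$ and $b=-\xi/\lambda$. The supremum over $t$ equals $\lambda D_{\chi^*}(\theta+b\|\theta)$. The conjugate satisfies $(\chi^*)''(\theta+z)=\rho e^{|\theta+z|}\le(|r|+\rho)e^{|z|}$. The supremum is therefore at most $\lambda(|r|+\rho)(e^{|b|}-1-|b|)$. Finally, $e^{|b|}-1-|b|\le b^2$ for $|b|\le1$.
\qed\end{proof}

Fix an epoch $k\ge2$ with anchor $x$, and put $a:=(x_*-x)/k$. To a state $(y,r,\delta)$ we attach
\[
W:=kc\sum_i\delta_i\Lambda(a_i,r_i),\qquad
P:=D_h(x_*\|y)+(k-1)D_h(x\|y)+W .
\]
We also define
\begin{align*}
\Gamma(y)&:=k\gap(y)-(k-1)\gap(x)+kD_f(y\|x)-D_f(x_*\|x),\\
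S(y)&:=2D_f(x_*\|y)+2(k-1)D_f(x\|y),\\
R(y)&:=\sum_i|\partial_if(y)-\partial_if(x)|\Bigl(\frac{k}{4n}|y_i-x_i|+\frac1{8n^3}|x_{*,i}-x_i|\Bigr).
\end{align*}

\begin{lemma}\label{lem:step}
Conditionally on the past, each step of epoch $k$ satisfies
\[
\E\bigl[\Gamma(y^+)+P^+\bigr]+S(y)\le P+R(y)+3k\zeta .
\]
\end{lemma}

\begin{proof}
Let $F:=f+D_f(\cdot\|x)$, so that $\nabla F(y)=2\nabla f(y)-\nabla f(x)$ and $D_F=2D_f\le D_h$. Then
\[
\Omega=\nabla F(y)-e+\xi,\qquad e:=g(x)-\nabla f(x),\qquad \xi:=2(q-u).
\]
The point $z:=x+a$ lies in $\cK$. The optimality condition of step (3) and the three-point identity give
\begin{align}
\langle\Omega,y^+-z\rangle\le{}&D_h(z\|y)-D_h(z\|y^+)-D_h(y^+\|y)\notag\\
&+c\sum_i\delta_i^+\bigl[\Lambda(a_i,r_i)-\Lambda(a_i,r_i^+)-D_\chi(r_i^+\|r_i)\bigr].\label{eq:three}
\end{align}

Since $kz=x_*+(k-1)x$, the difference between $kD_h(z\|y)$ and $D_h(x_*\|y)+(k-1)D_h(x\|y)$ does not depend on $y$. The same identity and the definition of $D_F$ give
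\begin{align*}
k\langle\nabla F(y),y^+-z\rangle
&=kF(y^+)-F(x_*)-(k-1)F(x)+S(y)-kD_F(y^+\|y)\\
&\ge\Gamma(y^+)+S(y)-kD_h(y^+\|y).
\end{align*}
Moreover, $y^+-z=r^+-a$ and $\langle e,y^+-z\rangle\le\zeta$. Multiplying \eqref{eq:three} by $k$, we obtain
\begin{align}
\Gamma(y^+)+S(y)+P^+-P\le{}&k\zeta+k\langle\xi,a-r\rangle+\frac{kc}{T}\sum_i|q_i|\Lambda(a_i,r_i)\notag\\
&+k\sum_i\bigl[\xi_i(r_i-r_i^+)-c\delta_i^+D_\chi(r_i^+\|r_i)\bigr].\label{eq:path}
\end{align}

We take expectations using \eqref{eq:moments}. The term $\langle\xi,a-r\rangle$ has mean zero. Since $|\xi_i|\le2\delta_i\le c\delta_i^+$, Lemma~\ref{lem:chi}(iii) bounds the $i$th bracket by $(|r_i|+\rho)\xi_i^2/(c\delta_i)$. The mean of this bound is at most $|u_i|(|r_i|+\rho)/(8n)$. For the remaining sum, we use Lemma~\ref{lem:chi}(i) and $3\ell c/T=1/(8n^3)$. The mean of the right-hand side of \eqref{eq:path} is thus at most
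\[
k\zeta+\sum_i|u_i|\Bigl(\frac k{4n}(|r_i|+\rho)+\frac1{8n^3}|x_{*,i}-x_i|\Bigr).
\]

Replacing $u$ by $v:=\nabla f(y)-\nabla f(x)$ changes the sum by at most $k\zeta$, because $\|u-v\|_1\le\zeta$. Deleting $\rho$ then changes it by at most $k\zeta$, by \eqref{eq:crude}. Either $y=x$, so that $v=0$, or $r=y-x$. In both cases the remaining sum equals $R(y)$.
\qed\end{proof}

\subsection{Summation over the epochs}

\noindent\textbf{Step 1: Geometric stopping.}
Condition on the start of an epoch. Let $y_0=x,y_1,y_2,\dots$ be its iterates, continued indefinitely. The length $J$ is independent of this sequence, and the next anchor is $x':=y_J$. For $j\ge1$ we have $\Pr(J\ge j)=m\Pr(J=j)$ and $\Pr(J>j)=(m-1)\Pr(J=j)$. Hence every bounded $\varphi$ satisfies
\begin{equation}\label{eq:geom}
\E\sum_{j=1}^J\varphi(y_j)=m\,\E\varphi(x'),\qquad
\E\sum_{j=0}^{J-1}\varphi(y_j)=\varphi(x)+(m-1)\E\varphi(x').
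\end{equation}

\noindent\textbf{Step 2: One epoch.}
Let $k\ge2$. By \eqref{eq:moments} and \eqref{eq:crude}, the expected resolutions grow at most linearly in $j$, so the increments of $P$ can be summed up to $J$. Lemma~\ref{lem:step} and \eqref{eq:geom}, together with $S(x)\ge0=R(x)$, give
\begin{equation}\label{eq:epoch}
\E\bigl[m\Gamma(x')+(m-1)\bigl(S(x')-R(x')\bigr)+P_J\bigr]\le P_0+3mk\zeta .
\end{equation}
Here $P_0=D_h(x_*\|x)+W_0$ and $P_J=D_h(x_*\|x')+(k-1)D_h(x\|x')+W_J$.

We apply Theorem~\ref{thm:box} to the gradients at $x$ and $x'$. First take the segment from $x'$ to $x$ and the integer $n$. Then take the segment from $x$ to $x_*$ and the integer $n^3$. This yields
\begin{align*}
R(x')\le{}&\frac k2\bigl[D_f(x'\|x)+D_f(x\|x')\bigr]+\frac k{4m}D_h(x\|x')\\
&+\frac14\bigl[D_f(x\|x')+D_f(x_*\|x')+D_f(x_*\|x)\bigr]+\frac{D_h(x_*\|x)}{8mK}.
\end{align*}
Insert this bound into \eqref{eq:epoch}. Since $k\ge2$, the terms $D_f(x'\|x)$, $D_f(x\|x')$ and $D_h(x\|x')$ all have nonnegative coefficients on the left, and we drop them. Since $m\ge4$, the coefficient of $D_f(x_*\|x')$ is $\frac74(m-1)\ge\frac{21}{16}m$. Therefore
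\begin{align}
&\E\Bigl[mk\gap(x')+\tfrac{21}{16}mD_f(x_*\|x')+D_h(x_*\|x')+W_J\Bigr]\notag\\
&\quad\le m(k-1)\gap(x)+\tfrac54mD_f(x_*\|x)+\Bigl(1+\frac1{8K}\Bigr)D_h(x_*\|x)+W_0+3mk\zeta .\label{eq:epoch2}
\end{align}

\noindent\textbf{Step 3: Change of anchor.}
Let $W^{(k)}$ be the value of $W$ at the start of epoch $k$, defined by the same formula also for $k=K+1$. At the end of epoch $k$ we have $r=x'-x$, so
\[
\frac{x_*-x'}{k+1}=\frac{ka-r}{k+1}.
\]
Lemma~\ref{lem:chi}(i), (ii) and \eqref{eq:decay} then give
\[
W^{(k+1)}\le W_J+9(k+1)cd\ell\,\underline\delta=W_J+(k+1)\zeta .
\]
Define
\[
\mathcal E_k:=\E\Bigl[m(k-1)\gap(x_k)+\tfrac54mD_f(x_*\|x_k)+D_h(x_*\|x_k)+W^{(k)}\Bigr].
\]
All four terms are nonnegative. Since $4mK\zeta=LD/K$, \eqref{eq:epoch2} implies
\begin{equation}\label{eq:rec}
\mathcal E_{k+1}+\frac m{16}\E D_f(x_*\|x_{k+1})\le\Bigl(1+\frac1{8K}\Bigr)\mathcal E_k+\frac{LD}K\qquad(2\le k\le K).
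\end{equation}

\noindent\textbf{Step 4: The first epoch and the conclusion.}
In epoch $1$, the three-point identity and $D_f\le D_h$ give
\[
\gap(y^+)+D_f(x_*\|y)\le D_h(x_*\|y)-D_h(x_*\|y^+)+\zeta .
\]
By \eqref{eq:geom},
\[
\E\bigl[m\gap(x_2)+(m-1)D_f(x_*\|x_2)+D_h(x_*\|x_2)\bigr]\le2LD+m\zeta .
\]
Since $W^{(2)}\le2\zeta$ and $\frac54m\le\frac53(m-1)$, we get $\mathcal E_2\le\frac53(2LD+m\zeta)+2\zeta\le4LD$. Iterating \eqref{eq:rec} now yields
\[
\mathcal E_{K+1}+\frac m{16}\sum_{k=3}^{K+1}\E D_f(x_*\|x_k)\le e^{1/8}(4LD+LD)\le6LD .
\]
Both assertions follow, because $\mathcal E_{K+1}\ge n^6\,\E\gap(x_{K+1})$ and $m(K-1)\ge\frac{15}{16}n^6$. \qed

\section{Proof of Theorem \ref{thm:sparse}}\label{S7}

Fix $i$. Let $N_i$ be the number of steps with $q_i\ne0$, and let $\delta_i^{\mathrm{end}}$ be the final resolution.

A nonzero $q_i$ has absolute value at least $\delta_i$, so it multiplies $\delta_i$ by at least $1+1/T\ge e^{1/(2T)}$. The resolution can decrease only in \eqref{eq:decay}, and
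\[
\prod_{k=2}^K\frac{k}{k+10\ell}\ge e^{-10\ell\log K}\ge e^{-10\ell^2}.
\]
Hence, on every trajectory,
\[
N_i\le2T\bigl(\log(\delta_i^{\mathrm{end}}/\underline\delta)+10\ell^2\bigr).
\]

By \eqref{eq:moments} and \eqref{eq:crude}, one step increases $\delta_i$ by at most $\zeta(1+1/\rho)/T$ in conditional expectation. The expected number of steps is at most $n^6$, and $T\underline\delta\ge\zeta/d$. Thus
\[
\E\,\delta_i^{\mathrm{end}}/\underline\delta\le K+dn^6(1+1/\rho)\le e^{2\ell}.
\]
Jensen's inequality gives $\E N_i\le24T\ell^2$. Summing over $i$ proves the theorem. \qed

\section{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:strong}}\label{S8}

\subsection{Proof of Theorem \ref{thm:main}}

Take $n:=\lceil(120N)^{1/6}\rceil$, so that $\ell\le C\log(2dNG/D)$. Compute each $q$ by Theorem~\ref{thm:search} with $\pi:=1/(20n^6)$.

Couple this run with the exact method of Section~\ref{S4} by using the same variables $J_k$ and $U_i$. The two runs agree until the procedure first fails. The expected number of steps is at most $n^6$, so a failure occurs with probability at most $1/20$.

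If there is no failure, the number of values used is at most $2d(J_1+K)+\sum Z$, where the sum runs over the steps of the exact method. By Theorems~\ref{thm:sparse} and~\ref{thm:search}, this quantity has expectation at most
\[
B:=C(dn^4\ell^5+n^6\ell^2).
\]
We return $x_{K+1}$, unless the run would exceed $20B$ values, in which case we stop and return $x_1$.

By Markov's inequality, the above quantity exceeds $20B$ with probability at most $1/20$. By Theorem~\ref{thm:conv}, the exact method has $\gap(x_{K+1})>\varepsilon$ with probability at most $1/20$. The success probability is therefore at least $17/20$. Since $n^6\le CN$, the budget has the stated size. \qed

\subsection{Proof of Corollary \ref{cor:strong}}

Take $n:=\lceil(206\kappa)^{1/6}\rceil$ and $j_*:=\lceil\log_2N\rceil$. For $j=0,\dots,j_*$, run the method with $D_j:=2^{-j}D$ in place of $D$ and with the same $G$. Start each run after the first at a point chosen uniformly from $x_3,\dots,x_{K+1}$ of the preceding run.

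Let $x^{(j)}$ be the starting point of run $j$. If $\E D_\Phi(x_*\|x^{(j)})\le D_j$, the second bound of Theorem~\ref{thm:conv} gives
\[
\E D_\Phi(x_*\|x^{(j+1)})\le\frac{103\kappa D_j}{n^6}\le D_{j+1}.
\]
By induction, Theorem~\ref{thm:conv} applies to every run. The last iterate of the last run then has expected gap at most $6LD_{j_*}/n^6\le\varepsilon/20$. We conclude as in the preceding proof, with $\pi:=1/(20(j_*+1)n^6)$ and with the budgets of the runs added. \qed

\section{Discussion and Conclusions}\label{S9}

\subsection{Where the exponent comes from}

Consider $K$ epochs of mean length $m$, so that $Km\approx N$, and ignore logarithms. The stored gradients cost $dK$ values, and the corrections cost $dT$.

The first use of Theorem~\ref{thm:box} absorbs the rounding noise when $c\gtrsim\sqrt m$. The second absorbs the growth of the penalty when $c/T\lesssim(Km)^{-1/2}$. Together they give $T\approx m\sqrt K$. The total $d(K+m\sqrt K)$ is smallest for $m=\sqrt K$, where it is of order $dN^{2/3}$.

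\subsection{The role of separability}

Separability is used only in \eqref{eq:flip}, where the signs of the coordinates of a displacement are changed. Suppose instead that $\Phi$ is convex and continuously differentiable, and that
\[
\Delta_s\Phi(p)\le\lambda\Delta_e\Phi(p)\quad\text{whenever }p\pm e\in\cB\text{ and }|s_i|=|e_i|\text{ for all }i,
\]
for some $\lambda\ge1$. Then all results hold with $L$ replaced by $\lambda L$.

For example, $\Phi(x)=\|x\|_2^4$ has
\[
\Delta_s\Phi(p)=4\|p\|_2^2\|s\|_2^2+2\|s\|_2^4+8\langle p,s\rangle^2 .
\]
Hence $\lambda=3$ works for this quartic plus any separable convex $C^1$ function.

\subsection{Limitations and open problems}

The Euclidean mirror map is separable. By \cite{Dorn}, the best exponent of $N$ that holds in high dimension for all separable mirror maps is therefore at least $1/2$. We have shown that it is at most $2/3$, and we have not determined it. We also do not know whether $dN$ can be improved for every nonseparable mirror map.

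The saving concerns function values only. The method still takes on the order of $N$ sequential mirror steps. In contrast to \cite{Hayashi}, it is randomized, and it chooses the length of each finite difference according to \eqref{eq:FD}. We make no claim for noisy values or for a prescribed difference length.

\appendix

\section{Proof of Theorem \ref{thm:search}}

Put $V_i:=\min\{U_i,1-U_i\}$ and $b_i:=u_i/(\delta_iV_i)$. If $q_i\ne0$, then $u_i/\delta_i+U_i\notin[0,1)$, and so $|b_i|\ge1$. It therefore suffices to locate all indices with $|b_i|\ge1$ and to measure them. The vectors $g(x)$, $\delta$ and $V$ are known. By \eqref{eq:FD}, two values of $f$ give any linear form in $b$ to any prescribed accuracy.

\medskip\noindent\textbf{Step 1: Testing a set.}
Let $M:=\lceil25\log(4d/\pi)\rceil$. To test $I\subseteq\{1,\dots,d\}$, draw $M$ independent vectors $\sigma$ of uniform random signs. Measure each sum $Y=\sum_{i\in I}\sigma_ib_i$ to within $0.1$. Retain $I$ if at least $M/4$ measurements have absolute value at least $0.9$.

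If $|b_i|\ge1$ for some $i\in I$, then conditioning on the other signs shows that $\Pr(|Y|\ge1)\ge1/2$. If $\sum_{i\in I}b_i^2\le1/16$, then Chebyshev's inequality gives $\Pr(|Y|\ge0.8)<0.1$. By Hoeffding's inequality, $I$ is retained in the first case and rejected in the second, except with probability at most $e^{-M/25}\le\pi/(4d)$.

\medskip\noindent\textbf{Step 2: The search.}
Arrange the indices as the leaves of a balanced binary tree. Test the root, and test the children of every retained node. The tree has fewer than $2d$ nodes. With probability at least $1-\pi/2$, none of the errors described in Step 1 occurs. In that case every leaf with $|b_i|\ge1$ is retained.

At each retained leaf, measure $u_i/\delta_i$ to within $\pi/(4d)$ and evaluate \eqref{eq:q} with this value. Set all other coordinates of $q$ to zero. The computed integer part is correct unless $u_i/\delta_i+U_i$ lies within $\pi/(4d)$ of an integer. The probability that this happens for some $i$ is at most $\pi/2$. The total failure probability is thus at most $\pi$.

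\medskip\noindent\textbf{Step 3: The cost.}
Let $X:=\sum_i\min\{1,16b_i^2\}$. In the absence of errors, every retained node $I$ has $\sum_{i\in I}16b_i^2>1$, and hence $\sum_{i\in I}\min\{1,16b_i^2\}\ge1$. Each level of the tree therefore contains at most $X$ retained nodes. The number of values used is at most
\[
Z:=CM\log(2d)(1+X).
\]

The variable $V_i$ is uniform on $(0,1/2)$. With $t=4|u_i|/\delta_i$, we have
\[
\E\min\{1,16b_i^2\}\le2\int_0^\infty\min\{1,t^2/v^2\}\,dv=4t .
\]
The left-hand side is also at most $1$, so it is at most $16\min\{1,|u_i|/\delta_i\}=16\Pr(q_i\ne0)$. Hence $\E X\le16\,\E\|q\|_0$, which proves the theorem. \qed

\end{document}
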